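# The number of local minima of the Candecomp/PARAFAC decomposition with circulant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic methods for the circulant-constrained Candecomp/PARAFAC decomposition (CCPD) are motivated by the local minima that trap iterative ones. In this paper, we ask how many such minima there can be when the data are noiseless and the decomposition is unique. Fix the order $P\ge3$. For every sufficiently large rank $R$ and every dimension $M\ge R$, we construct an open set of $M\times R$ circulant factors of full column rank whose least-squares criterion has at least $2^{cR}$ inequivalent spurious local minima, where $c>0$ depends only on $P$. This holds for real and complex factors, with or without a symmetry constraint. Conversely, we show that there are never more than $(8PM/R)^{14PR}$ inequivalent local minima. The worst-case number is thus $2^{\Theta(R)}$ when $M/R$ is bounded. For real nonsymmetric decompositions, the dependence on $M$ cannot be removed, even in rank two.

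**Key words.** Candecomp/PARAFAC decomposition, circulant matrices, nonlinear least squares, spurious local minima, winding numbers

**AMS subject classifications.** 15A69, 15B05, 90C26

## 1. Introduction

The Candecomp/PARAFAC decomposition (CPD) expresses a tensor as a sum of rank-one terms. Under Kruskal's condition, these terms are determined by the tensor [12]. Uniqueness, however, concerns only the global minimum of the least-squares criterion used to compute them, and an iterative algorithm may stop at any local one.

In applications such as system identification, the factors have a known structure, which reduces the number of unknowns [5]. Goulart and Favier [6] studied the circulant-constrained CPD (CCPD), whose $P$ factors are $M\times R$ circulant matrices, square or tall. They reduced it to a system of monomial equations in the frequency domain. In their simulations, randomly initialized iterations often did much worse than iterations started from an algebraic solution, and they attributed this to local minima. It is then natural to ask how many local minima the circulant constraint leaves. To our knowledge, this question has not been addressed.

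In this paper, we show that the worst-case number is exponential in the rank, even without noise. For fixed $P\ge3$, all large $R$ and all $M\ge R$, we find an open set of factors satisfying Kruskal's condition for which there are $2^{cR}$ spurious local minima. At each of them, every generating vector has relative error at least $c$, where $c>0$ depends only on $P$. We also prove an upper bound whose logarithm has the same order when $M/R$ is bounded, and is larger by a factor of order $\log(M/R)$ otherwise. The factors we construct are close to rank-deficient ones, and we make no claim about typical factors.

Section 2 reviews the CCPD and explains how local minima are counted. The bounds are derived in §3, where they are also compared with earlier work. Examples in small rank are given in §4, and §5 concludes.

*Notational conventions:* Frequencies are indexed by $\mathbb Z_M$, starting from zero. We write $\iota=\sqrt{-1}$ and $\omega=e^{2\pi\iota/M}$, and $\mathbf\Pi$ is the $M\times M$ cyclic shift matrix. For a tuple $\mathbf m=(m_1,\dots,m_P)$, we put $\langle\mathbf m\rangle=\sum_pm_p$ and $x^{\mathbf m}=\prod_px_{p,m_p}$. In §3, intervals are intervals of integers. Throughout, $P\ge3$ and $2\le R\le M$.

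## 2. Review of the circulant-constrained CPD

### 2.1. Basic definitions

The circulant factor generated by $\mathbf c\in\mathbb C^M$ is $[\mathbf c\ \ \mathbf{\Pi c}\ \cdots\ \mathbf\Pi^{R-1}\mathbf c]$. Its *spectrum* consists of the numbers $\sum_tc_t\omega^{-mt}$, $m\in\mathbb Z_M$. For $x\in\mathbb C^{P\times M}$, let $\mathcal T(x)$ be the CPD whose $p$th factor has spectrum $x_p=(x_{p,m})_m$. By [6, (3.11)], the unitary Fourier transform of $\mathcal T(x)$ has entries $M^{-P/2}x^{\mathbf m}\sum_{r=0}^{R-1}\omega^{-r\langle\mathbf m\rangle}$. Hence, if $\lambda$ denotes the true spectra, $\|\mathcal T(x)-\mathcal T(\lambda)\|_F^2$ is a constant multiple of

$$J(x)=J_\lambda(x)=\sum_{\mathbf m\in\mathbb Z_M^P}w(\langle\mathbf m\rangle)\,|x^{\mathbf m}-\lambda^{\mathbf m}|^2,\qquad w(k)=\Big|\frac1R\sum_{r=0}^{R-1}\omega^{rk}\Big|^2. \tag{2.1}$$

The weight $w$ is even, $w(0)=1$, and

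$$w(k)\le\Big(\frac{M}{2Rk}\Big)^2\qquad\text{for }0<|k|\le M/2. \tag{2.2}$$

It vanishes exactly on $H\setminus\{0\}$, where $H=\{k\in\mathbb Z_M:Rk=0\}$ is the subgroup of order $\gcd(M,R)$.

We consider four *models*. The factors may be complex or real ($x_{p,-m}=\overline{x_{p,m}}$), and general or symmetric ($x_1=\dots=x_P$). Both $x$ and $\lambda$ always belong to the model under consideration. The coefficient of $|x_{p,m}|^2$ in (2.1) is

$$a_{p,m}(x)=\sum_{\mathbf m:\,m_p=m}w(\langle\mathbf m\rangle)\prod_{p'\ne p}|x_{p',m_{p'}}|^2. \tag{2.3}$$

### 2.2. Uniqueness and local minima

The *trivial ambiguities* are the scalings $x_p\mapsto\alpha_px_p$ with $\prod_p\alpha_p=1$ that preserve the model, composed, if $R=M$, with the shifts $x_{p,m}\mapsto\omega^{rm}x_{p,m}$. They preserve $J$, and also every monomial $x^{\mathbf m}$ with $\langle\mathbf m\rangle=0$. We measure the error in the $p$th generating vector by

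$$\operatorname{err}_p(x)=\min_{\alpha\in\mathbb C,\ r\in\mathbb Z_M}\frac{\|(\alpha\omega^{rm}x_{p,m})_m-\lambda_p\|_2}{\|\lambda_p\|_2}.$$

If no $\lambda_{p,m}$ vanishes, the factors have full column rank and Kruskal's condition holds. By [6, Theorem 3.8], every global minimizer then has $\operatorname{err}_p=0$ for all $p$.

The following definition ensures that neither ambiguities nor flat valleys inflate our counts.

**DEFINITION 2.1.** *Two local minimizers of $J$ are* equivalent *if, after a trivial ambiguity, they are joined by a path in the model along which $J$ is constant. A local minimizer $x$ is* spurious *if $J(x)>0$.*

### 2.3. Persistence of local minima

Let $\mathcal S$ consist of the points of the model with $x_{1,0}=\dots=x_{P,0}$, and let $\mathcal S_\lambda$ consist of the points of $\mathcal S$ that vanish wherever $\lambda$ does.

**DEFINITION 2.2.** *A* trap *in a subspace $\mathcal V\subseteq\mathcal S$ is a nonempty compact set $K\subset\mathcal V$ on which $x_{1,0}\ne0$ and $J$ is constant, such that $J$ is strictly larger at all other points of some neighborhood of $K$ in $\mathcal V$.*

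**LEMMA 2.3.** *Let $K$ be a trap of $J_\lambda$ in $\mathcal S_\lambda$, and suppose that $a_{p,m}>0$ on $K$ whenever $\lambda_{p,m}=0$. Let $\Omega$ be a sufficiently small compact neighborhood of $K$ in $\mathcal S$. Then, for every $\mu$ in the model close enough to $\lambda$, the function $J_\mu$ has a local minimizer $x\in\Omega$ such that every local minimizer equivalent to $x$ is mapped into $\Omega$ by a trivial ambiguity.*

*Proof.* For $x\in\mathcal S$, obtain $x'\in\mathcal S_\lambda$ by setting to zero the coordinates at which $\lambda$ vanishes. The terms of (2.1) involving these coordinates have $\lambda^{\mathbf m}=0$. Thus $J(x)-J(x')\ge a_{p,m}(x)|x_{p,m}|^2$ for each of them, and $K$ is a trap in $\mathcal S$. Consequently, $\min_\Omega J_\mu<\min_{\partial\Omega}J_\mu$ for $\mu=\lambda$, and hence for all nearby $\mu$. Let $x$ minimize $J_\mu$ over $\Omega$.

A point $y$ with $\prod_py_{p,0}\neq0$ is moved into $\mathcal S$ by the scaling $\alpha_p=\rho/y_{p,0}$, where $\rho^P=\prod_py_{p,0}$. Starting from $\rho=x_{1,0}$, the root can be chosen continuously near $x$, or along a path issuing from $x$, and this choice respects the model. So $x$ is a local minimizer in the whole model. Moreover, the rescaling of a path from $x$ with constant $J_\mu$ cannot reach $\partial\Omega$. Since $|\prod_py_{p,0}|$ is bounded away from zero on $\Omega$, the rescaling continues along the entire path and stays in $\Omega$. □

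## 3. Local minima of a circulant-constrained CPD

We first construct a sparse spectrum for which $J$ splits, up to a small coupling, into a number of identical rings proportional to $R$. We then show that the phases can wind around each ring independently, first in the real symmetric model and next in the general one. Finally, we derive the upper bound.

The construction uses a small $\delta>0$, a large integer $h$ and a small $\kappa\in(0,1)$. They are chosen in this order and depend only on $P$. Up to Theorem 3.5, $R$ is assumed to be large in terms of them.

### 3.1. Construction of the spectrum

Put $\ell=2h+1$ and $L=4h+1$, and define integers $q$ and $N$ as follows.

- If $R=M$, let $q=1$ and $N=\lfloor M/(8L)\rfloor$.
- If $R<M$, then $1\notin H$, so one of $\lceil M/(\kappa^2R)\rceil$ and $\lceil M/(\kappa^2R)\rceil+1$ lies outside $H$. Call it $q$, and let $N=\lfloor\kappa^2R/(24PL)\rfloor$.

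In both cases, $N$ is at least a positive constant times $R$. Define

$$I_i=[iL+h,\ iL+3h]\quad(N\le i\le3N),\qquad X^+=\bigcup_iI_i,\qquad X=X^+\cup(-X^+),$$

$$D=\{\pm1,\pm2h\},\qquad A=\{0\}\cup D\cup X,\qquad n=\max A=3NL+3h.$$

Distinct intervals are more than $2h$ apart. Hence two elements of $X$ differ by an element of $D$ exactly when they are consecutive points, or the two endpoints, of one interval $\pm I_i$. In this sense, each interval is a ring of length $\ell$.

**LEMMA 3.1.** *The following properties hold.*

(i) *$w(qk)\le\kappa^4/k^2$ for $0<|k|\le2n+2hP$. In particular, the frequencies $qj$, $j\in A$, are distinct.*

(ii) *$\sum_{|j|\le n}w(q(j+k))\le2$ for $|k|\le(P-1)n$.*

(iii) *For every $m\in\mathbb Z_M$, there are $j,j'\in A$ with $w(m+qj+qj')>0$.*

(iv) *If $\sigma:A\to\mathbb R$ is odd and $\sigma_j+\sigma_{j'}+\sigma_{j''}=0$ whenever $w(q(j+j'+j''))>0$, then $\sigma=0$.*

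*Proof.* Let $R<M$. Since $n\le4NL$ and $q\le3M/(\kappa^2R)$, we have $Pnq\le M/2$. So (2.2) gives $w(qk)\le\kappa^4/(4k^2)$ for $0<|k|\le Pn$, which implies (i) and (ii). As $q\notin H$, the numbers $w(m)$ and $w(m+q)$ never both vanish, which gives (iii). For (iv), the triple $(1,0,0)$ yields $\sigma_1=0$, and then one of $(j,0,0)$ and $(j,1,0)$ yields $\sigma_j=0$.

Let $R=M$. Now $w$ is the indicator of the multiples of $M$, and (i) and (ii) follow from $2n+2hP<M$. We have

$$X^+-X^+=[-2NL-2h,\ 2NL+2h],\qquad X^++X^+=[2NL+2h,\ 6NL+6h].$$

Thus $X+X$ contains every residue modulo $M$, which is (iii).

In (iv), the relations along the rings give $\sigma_j=j\sigma_1+\tau_i$ on $I_i$, for some constants $\tau_i$, and $\sigma_{2h}=2h\sigma_1$. The set $I_i+I_N=(i+N)L+[2h,6h]$ meets $I_{i+N}$ when $i\le2N$, and meets $I_{i+N+1}$ when $i<2N$. In these respective ranges,

$$\tau_i+\tau_N=\tau_{i+N}\qquad\text{and}\qquad\tau_i+\tau_N=\tau_{i+N+1}.$$

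Comparing these equations shows that all the $\tau_i$ are equal, and hence zero. Finally, $M-n\in X^++X^+$, so $M$ is a sum of three elements of $X^+$. This gives $M\sigma_1=0$. □

Let $\epsilon=\kappa^2/N$, and put $e_0=1$, $e_j=\kappa$ for $j\in D$, and $e_j=\epsilon$ for $j\in X$. For small $\kappa$, we have $\sum_je_j^2\le\sum_je_j\le2$. Our spectrum is

$$\lambda_{p,qj}=\sqrt{e_j}\quad(j\in A),\qquad\lambda_{p,m}=0\quad\text{otherwise}. \tag{3.1}$$

It is real and symmetric, so it belongs to all four models. Writing the points of $\mathcal S_\lambda$ as $x_{p,qj}=\sqrt{e_j}\,z_{p,j}$, we obtain

$$J=\sum_{\mathbf j\in A^P}W_{\mathbf j}\,|z^{\mathbf j}-1|^2,\qquad W_{\mathbf j}=w(q\langle\mathbf j\rangle)\prod_pe_{j_p}. \tag{3.2}$$

Call $\mathbf j$ *primary* if $\langle\mathbf j\rangle=0$ in $\mathbb Z$ and its nonzero entries are either none, or a pair $j,-j$, or two elements of $X$ and one of $D$. The corresponding weights are $1$, $e_j^2$ and $\kappa\epsilon^2$. All other tuples are *secondary*. The next lemma shows that their influence on a ring is small, however many rings there are.

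**LEMMA 3.2.** *There is a constant $B$, depending only on $P$ and $h$, such that*

(i) *the secondary tuples containing a given $j\in X$ have total weight at most $B\kappa^2\epsilon^2$;*

(ii) *all secondary tuples together have total weight at most $B\kappa^3$.*

*Proof.* Implied constants depend only on $P$ and $h$. For (i), we sort the tuples by their number $k$ of entries in $X$.

If $k=1$, there are $O(1)$ tuples, and their sums have modulus at least $NL-2hP$. By Lemma 3.1(i), they contribute $O(\epsilon\kappa^4/N^2)=O(\epsilon^3)$, where $\epsilon\le\kappa^2$.

If $k=2$, summing Lemma 3.1(i) over the second entry in $X$ shows that the tuples with nonzero sum contribute $O(\kappa^4\epsilon^2)$. There are $O(1)$ tuples with zero sum. The secondary ones have at least two entries in $D$, so they contribute $O(\kappa^2\epsilon^2)$.

If $k\ge3$, we sum over one free entry in $X$ by Lemma 3.1(ii). The others can be chosen in $O(N^{k-2})$ ways, so the contribution is $O(N^{k-2}\epsilon^k)=O(\kappa^2\epsilon^2)$.

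For (ii), the secondary tuples meeting $X$ contribute $O(N\kappa^2\epsilon^2)=O(\kappa^6)$. There are $O(1)$ others. Each has either a nonzero sum, and so weight at most $\kappa^4$, or at least three entries in $D$. □

### 3.2. Real symmetric CCPD

In this model, $z_{p,j}=z_j$ and $z_{-j}=\overline{z_j}$. Denote the variables of ring $i$ by $y_{i,t}=z_{iL+h+t}$, $0\le t\le2h$. The monomials of its edges are

$$\zeta_{i,t}=y_{i,t+1}\,\overline{y_{i,t}}\ \overline{z_1}\,z_0^{P-3}\quad(t<2h),\qquad\zeta_{i,2h}=y_{i,0}\,\overline{y_{i,2h}}\,z_{2h}\,z_0^{P-3}.$$

The primary part of (3.2) equals $F+\kappa\epsilon^2\sum_iG_i$, where

$$F=|z_0^P-1|^2+P(P-1)\kappa^2\sum_{j\in\{1,2h\}}\big||z_j|^2z_0^{P-2}-1\big|^2,$$

$$G_i=\frac{P(P-1)}{\kappa}\sum_t\big||y_{i,t}|^2z_0^{P-2}-1\big|^2+2P(P-1)(P-2)\sum_t|\zeta_{i,t}-1|^2.$$

Consider the compact set

$$U=\big\{z:\ |z_0-1|\le\delta,\ \ \big||z_j|-1\big|\le\delta\ \ (j\in D),\ \ G_i\le\delta^2\ \text{ for all }i\big\}.$$

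On $U$, all $|z_j|$ are $1+O(\delta)$, with a constant depending only on $P$. We fix $\delta$ so that, on $U$,

$$\tfrac34\le|z^{\mathbf j}|\le\tfrac54\ \text{ for all }\mathbf j,\qquad|z^{\mathbf j}-1|\le\tfrac1{10}\ \text{ for primary }\mathbf j. \tag{3.3}$$

Next, we fix $h$ so that $\gamma:=16\pi^2P^3/\ell\le\delta^2/7$, and we require $12\ell B\kappa\le\gamma$.

Let $\Theta_i=\sum_t\operatorname{Arg}\zeta_{i,t}$, with principal arguments. The product $\prod_t\zeta_{i,t}$ is a positive multiple of $\overline{z_1}^{\,2h}z_{2h}$, which does not depend on $i$. Therefore the *winding numbers*

$$\nu_i=(\Theta_i-\Theta_N)/(2\pi) \tag{3.4}$$

are integers, and they are locally constant on $U$. A *pattern* is a vector $\nu=(\nu_N,\dots,\nu_{3N})$ of zeros and ones with $\nu_N=0$. Let $U_\nu$ be the part of $U$ with these winding numbers, and let $K_\nu$ be the set of minimizers of $J$ over $U_\nu$.

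**PROPOSITION 3.3.** *For every pattern $\nu$, the set $K_\nu$ is a trap in $\mathcal S_\lambda$ for the real symmetric model.*

*Proof.* The set $U_\nu$ is compact and relatively open in $U$. It suffices to show that it is nonempty and that all inequalities defining $U$ are strict on $K_\nu$.

To *twist* a ring by $s\in\{0,\pm1\}$ is to multiply each $y_{i,t}$ by $e^{2\pi\iota st/\ell}$. This multiplies every $\zeta_{i,t}$ by $e^{2\pi\iota s/\ell}$. Starting from a point of $U$, it thus adds $2\pi s$ to $\Theta_i$. Since $|\zeta e^{\iota\theta}-1|^2\le2|\zeta-1|^2+2\theta^2$, it changes $G_i$ into at most $2G_i+\gamma$.

By (3.3) and Lemma 3.2(i), everywhere on $U$ the secondary terms meeting $\pm I_i$ add up to at most

$$6\cdot2\ell\cdot B\kappa^2\epsilon^2\le\gamma\kappa\epsilon^2. \tag{3.5}$$

Start from $z\equiv1$ and twist ring $i$ by $\nu_i$, for every $i$. The resulting point lies in $U_\nu$, and both $F$ and the secondary terms avoiding $X$ vanish there. Hence every $z\in K_\nu$ satisfies

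$$F+\kappa\epsilon^2\sum_iG_i\le J\le2\gamma(2N+1)\kappa\epsilon^2.$$

In particular, $F=O(1/N)$, so the constraints on $z_0$ and on $z_j$, $j\in D$, are strict for large $R$. Also, as there are $2N+1$ rings, some ring $i_0$ has $G_{i_0}\le2\gamma$.

Suppose that $G_i=\delta^2$ for some $i$. Replace the variables of ring $i$ by a copy of those of ring $i_0$, twisted by $\nu_i-\nu_{i_0}$. This leaves $\Theta_i$ unchanged and gives $G_i\le5\gamma$, so the new point is in $U_\nu$. By (3.5), $J$ increases by at most $(5\gamma-\delta^2+\gamma)\kappa\epsilon^2$. This number is negative, which contradicts minimality. □

### 3.3. General CCPD

Dropping the reality and symmetry constraints could open directions of descent. We now show that it does not.

**PROPOSITION 3.4.** *If $\kappa$ is small enough, every $K_\nu$ is a trap in $\mathcal S_\lambda$ for the complex general model, and hence for all four models.*

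*Proof.* Fix $z\in K_\nu$, and use the local coordinates $z_{p,j}=z_je^{\xi_{p,j}}$, where $\xi_{1,0}=\dots=\xi_{P,0}$. The function $J(\xi)$ is invariant under the finite group $\Gamma$ generated by the permutations of $p$ and by $\xi_{p,j}\mapsto\overline{\xi_{p,-j}}$. The fixed vectors describe the real symmetric points. The kernel of averaging over $\Gamma$ is

$$V=\Big\{\xi:\ \sum_p\big(\xi_{p,j}+\overline{\xi_{p,-j}}\big)=0\ \text{ for all }j\Big\}.$$

We claim that the Hessian $Q$ of $J$ at $0$ is positive definite on $V$. This suffices. Indeed, for every small $\Gamma$-fixed vector $u$, the function $v\mapsto J(u+v)$ is then $\Gamma$-invariant and strictly convex on a ball of $V$ around $0$, whose radius does not depend on $u$. Averaging gives $J(u+v)>J(u)$ for $v\ne0$, and Proposition 3.3 applies to $J(u)$.

Write $\xi=s+\iota\psi$ and $\xi_{\mathbf j}=\sum_p\xi_{p,j_p}$. The second derivative of $|z^{\mathbf j}e^{t\xi_{\mathbf j}}-1|^2$ at $t=0$ is $4|z^{\mathbf j}|^2s_{\mathbf j}^2-2\operatorname{Re}(z^{\mathbf j}\xi_{\mathbf j}^2)$. Using (3.3), we get

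$$Q(\xi)\ge\frac34\sum_{\text{all}}W_{\mathbf j}s_{\mathbf j}^2+\sum_{\text{primary}}W_{\mathbf j}\psi_{\mathbf j}^2-3\sum_{\text{secondary}}W_{\mathbf j}\psi_{\mathbf j}^2. \tag{3.6}$$

Fix $j\ne0$, and suppose that $\psi_{\mathbf j}=0$ for the zero tuple and for all arrangements of $(j,-j,0,\dots,0)$. Then $\psi_{p,0}=0$, and $\psi_{p,j}=-\psi_{p',-j}$ for $p\ne p'$. Since $P\ge3$, there is a number $\sigma_j$ with

$$\psi_{p,j}=\sigma_j=-\psi_{p,-j}\qquad\text{for all }p. \tag{3.7}$$

On $V$, this forces $\sigma_j=0$. Therefore, on $V$, the quantity $\|\psi_j\|^2=\sum_p\psi_{p,j}^2$ is bounded by a constant times the sum of these $\psi_{\mathbf j}^2$. The constant depends only on $P$, because the linear forms are the same for every $j$. For $j=0$, we have $\|\psi_0\|^2\le\psi_{(0,\dots,0)}^2$. Multiplying by $e_j^2$, summing over $j$ and using $\sum_je_j^2\le2$, we find $B_1=B_1(P)$ such that

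$$\sum_je_j^2\|\psi_j\|^2\le B_1\sum_{\text{primary}}W_{\mathbf j}\psi_{\mathbf j}^2.$$

On the other hand, by Lemma 3.2, the secondary tuples containing any given $j\in A$ have total weight at most $B\kappa e_j^2$. As $\psi_{\mathbf j}^2\le P\sum_p\psi_{p,j_p}^2$, it follows that

$$\sum_{\text{secondary}}W_{\mathbf j}\psi_{\mathbf j}^2\le PB\kappa\sum_je_j^2\|\psi_j\|^2.$$

If $6PBB_1\kappa\le1$, then (3.6) yields

$$Q(\xi)\ge\frac34\sum_{\text{all}}W_{\mathbf j}s_{\mathbf j}^2+\frac1{2B_1}\sum_je_j^2\|\psi_j\|^2.$$

Suppose that the right-hand side vanishes. Then $\psi=0$, and $s_{\mathbf j}=0$ whenever $W_{\mathbf j}>0$. The argument leading to (3.7), applied to $s$, shows that $s_{p,j}=\sigma_j$ with $\sigma$ odd. Considering the tuples $(j,j',j'',0,\dots,0)$ and applying Lemma 3.1(iv), we obtain $\sigma=0$. □

We can now prove our main result.

**THEOREM 3.5.** *For every $P\ge3$, there are $c>0$ and $R_0$ with the following property. Let $M\ge R\ge R_0$, and consider any of the four models. There is a nonempty open set of spectra in that model, with no vanishing entry and hence satisfying Kruskal's condition, for which the noiseless criterion (2.1) has at least $2^{cR}$ pairwise inequivalent spurious local minimizers. Each of these minimizers satisfies $\operatorname{err}_p\ge c$ for all $p$.*

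*Proof.* Let $\lambda$ be given by (3.1). We use the $\binom{2N}{N}\ge2^N$ patterns with exactly $N$ ones.

We first bound the error at $z\in K_\nu$. Given $\alpha$ and $r$, call ring $i$ *matched* if $|\alpha\omega^{rqj}z_j-1|\le1/2$ for all $j\in I_i$. If rings $i$ and $i'$ are both matched, the ratios $y_{i,t}/y_{i',t}$, $0\le t\le2h$, lie in one open half-plane bounded by a line through the origin. The increments of their arguments around the ring are $\operatorname{Arg}\zeta_{i,t}-\operatorname{Arg}\zeta_{i',t}$, and these then add up to zero. So $\nu_i=\nu_{i'}$. Since each value of $\nu_i$ occurs at least $N$ times, at least $N$ rings are unmatched. As $\|\lambda_p\|_2^2\le2$, we get

$$\operatorname{err}_p^2\ge N\epsilon/8=\kappa^2/8.$$

By Proposition 3.4 and Lemma 3.1(iii), Lemma 2.3 applies to each $K_\nu$. For all $\mu$ near $\lambda$, it provides a local minimizer $x_\nu$ of $J_\mu$ in a small neighborhood $\Omega_\nu$ of $K_\nu$. By continuity, we may assume that its errors with respect to $\mu$ are at least $\kappa/3$.

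After fixing an arrangement of its frequencies, each $\zeta_{i,t}$ extends to the whole model as $x^{\mathbf m}/\lambda^{\mathbf m}$, with $\langle\mathbf m\rangle=0$. Hence (3.4) extends to a function that is invariant under the trivial ambiguities. If $\Omega_\nu$ is small, this function is within $1/4$ of $\nu_i$ on $\Omega_\nu$. By the last assertion of Lemma 2.3, the $x_\nu$ are pairwise inequivalent.

Finally, the spectra $\mu$ near $\lambda$ with no vanishing entry form a nonempty open set. For them, a minimizer with positive error is spurious, by §2.2. □

### 3.4. Upper bound

Counting critical points directly gives a bound exponential in $M$. To improve it for tall factors, we use the fact that $J$ depends on only $O(PR)$ linear and quadratic forms. We rely on Milnor's theorem [10]: a subset of $\mathbb R^k$ defined by any number of polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components.

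**THEOREM 3.6.** *In each of the four models, and for every $\lambda$, the criterion (2.1) has at most $(8PM/R)^{14PR}$ equivalence classes of local minimizers.*

*Proof.* Each model is the fixed subspace of a finite group of isometries preserving $J$. So a local minimizer in the model is a critical point of $J$ on $\mathbb C^{P\times M}$. For $|s|<R$, define

$$\alpha_{p,s}=\sum_m\omega^{sm}|x_{p,m}|^2,\qquad\beta_{p,s}=\sum_m\omega^{sm}\lambda_{p,m}\overline{x_{p,m}}. \tag{3.8}$$

Since $w(k)=R^{-2}\sum_{|s|<R}(R-|s|)\omega^{sk}$, the critical point equations are

$$a_{p,m}x_{p,m}=b_{p,m}\lambda_{p,m},\qquad a_{p,m}=\sum_{|s|<R}\frac{R-|s|}{R^2}\,\omega^{sm}\prod_{p'\ne p}\alpha_{p',s}, \tag{3.9}$$

where $b_{p,m}$ is the same expression with $\beta$ in place of $\alpha$.

A point with some $x_p=0$ is joined to the origin by a segment on which $J$ is constant. Such points give at most one class. At any other point, choose $m_{p'}$ with $x_{p',m_{p'}}\ne0$ for each $p'$. By (2.3), $a_{p,m}>0$ for all $m$ outside the coset $H_p=H-\sum_{p'\neq p}m_{p'}$.

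Fix one of the at most $M^P$ choices of cosets. Split the complement of each $H_p$ into at most $R$ blocks $E$ of size at most $\lceil M/R\rceil$. Take as unknowns the $\alpha_{p,s}$, the $\beta_{p,s}$, the $x_{p,m}$ with $m\in H_p$, and one number $u_{p,E}$ per block. Since $|H|\le R$, these amount to at most $12PR$ real unknowns. For $m\in E$, define

$$x_{p,m}=\lambda_{p,m}\,b_{p,m}\,u_{p,E}\prod_{m'\in E\setminus\{m\}}a_{p,m'},$$

a polynomial of degree at most $P\lceil M/R\rceil$ in the unknowns. Impose the equations $u_{p,E}\prod_{m\in E}a_{p,m}=1$, the equations (3.8), the critical point equations for $m\in H_p$, and the linear equations of the model. All have degree at most $4PM/R$.

Every solution gives a critical point $x$ in the model, and every local minimizer associated with these cosets arises in this way. A component of the solution set is connected by piecewise smooth paths, and $J$ is constant along their images. Milnor's theorem therefore bounds the number of classes by $1+M^P(8PM/R)^{12PR}$. The result follows from $M<(8PM/R)^R$. □

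**COROLLARY 3.7.** *Fix $P\ge3$ and any of the four models. As $R\to\infty$ with $M/R$ bounded, the largest number of inequivalent spurious local minimizers of a noiseless CCPD satisfying Kruskal's condition is $2^{\Theta(R)}$.*

### 3.5. Comparison with existing results on local minima

The closest results concern $R=M$ and $P=3$. In the real symmetric model, with the moduli $|x_m|=|\lambda_m|$ held fixed, (2.1) is a bispectrum inversion criterion of the kind studied in [2]. Fan, Sun, Wang and Wu [4] related it to the likelihood of multireference alignment, and found open sets of signals with spurious minima for even $M\ge6$ and odd $M\ge53$. An analogue for continuous rotations is given in [3].

These works establish the existence of spurious minima. Theorem 3.5 gives exponentially many, with free moduli, and also covers tall, complex and distinct factors of every order $P\ge3$. Its argument applies to the phase-only criterion as well. Indeed, the proof of Proposition 3.3 is unchanged under the constraints $|z_j|=1$, and the phases outside the support range over a compact torus. Thus, for large $M$, that criterion has $4^N$ local minimizers with distinct winding numbers, which persist when the vanishing moduli are made slightly positive.

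For matrix completion, Yalcin, Zhang, Lavaei and Sojoudi [14] obtained exponentially many spurious minima by perturbing an instance with exponentially many exact solutions. Our final perturbation is of the same kind, but the minima have a different origin. When $\gcd(M,R)=1$, no weight in (2.1) vanishes, so a nonzero tensor has only one exact solution up to scaling. Critical points of other structured and weighted low-rank problems are counted in [11].

Several ideas in our proofs come from elsewhere. Twisted states are familiar in rings of coupled oscillators [13], and so is the separation of equilibria by winding numbers [8]. The persistence of all patterns of weakly coupled bistable units, uniformly in their number, is the theme of [9]. Theorem 3.6 follows the principle that sets defined by few quadratic forms have few components [1, 7].

## 4. Illustrative examples

Theorem 3.5 requires a large rank. The following examples show that tall factors produce spurious minima already in rank two.

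**EXAMPLE 4.1.** Let $R<M$, and let all true generating vectors equal the canonical basis vector $\mathbf e_0$, so that the factors have orthonormal columns. Let $n_s$ count the pairs $0\le r,r'<R$ with $r-r'\equiv s\pmod M$. For trial generating vectors $\mathbf v_p$, the squared error is

$$\sum_sn_s\prod_p\mathbf v_p^H\mathbf\Pi^s\mathbf v_p-2\operatorname{Re}\sum_sn_s\prod_p[\mathbf v_p]_s+R.$$

Substituting $\mathbf v_p=\beta_p\mathbf e_k+\mathbf y_p$, with $\mathbf y_p\perp\mathbf e_k$, turns it into

$$R\prod_p\big(|\beta_p|^2+\|\mathbf y_p\|^2\big)-2n_k\operatorname{Re}\prod_p\beta_p+R+O(\|\mathbf y\|^3).$$

Hence, whenever $n_k>0$, there is a local minimum at $\mathbf y=0$, $\prod_p\beta_p=n_k/R$, with value $R-n_k^2/R$. For $M=3$ and $R=2$, which are dimensions simulated in [6], the shifts $k=\pm1$ give spurious minima with normalized squared error $3/4$. Similar shifted minima are known in blind deconvolution [15].

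**EXAMPLE 4.2.** *In the real general model with $R=2$ and even $M\ge8$, there is a nonempty open set of spectra with no vanishing entry for which $J$ has at least $\lfloor M/4\rfloor-1$ inequivalent spurious local minimizers.* In particular, Theorem 3.6 cannot hold with a bound independent of $M$.

To see this, let $\lambda_1$ be the indicator of $\{0,M/2\}$, let $\lambda_{2,m}=\sqrt{g_m}$ with $g_m=g_{-m}>0$, and let $\lambda_p$ be the indicator of $\{0\}$ for $p\ge3$. On $\mathcal S_\lambda$, near $x_{1,0}=1$, use the coordinates

$$u=x_{1,M/2}/x_{1,0}\in\mathbb R,\qquad z_m=x_{1,0}^{P-1}x_{2,m}/\sqrt{g_m}.$$

With $\theta_m=2\pi m/M$ and $w_m=w(m)=\cos^2(\theta_m/2)$, we have

$$J=\sum_mg_m\big(w_m|z_m-1|^2+(1-w_m)|uz_m-1|^2\big).$$

For $u\ne0$, this is a strictly convex quadratic in $z$. Its minimizer is real and even in $m$, with $z_0=1$ and $z_{M/2}=1/u$. Putting $u=(t+1)/(t-1)$, $|t|<1$, the minimum value is

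$$\Psi(t)=\sum_m\frac{g_m\sin^2\theta_m}{1-2t\cos\theta_m+t^2}=\sum_{k\ge0}t^k\sum_mg_m\sin\theta_m\sin\big((k+1)\theta_m\big).$$

Let $d=M/2-2$. Choose a real polynomial $f(y)=\sum_{k=1}^df_ky^k$ with $\lfloor d/2\rfloor$ nondegenerate local minima, scaled so that $\sum_k(k+1)|f_k|<1$. For $0<\tau<1$, set

$$g_m=1+\sum_{k=1}^d\tau^{d-k}f_k\,\mathsf U_k(\cos\theta_m),$$

where $\mathsf U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ is the Chebyshev polynomial of the second kind. Then $0<g_m<2$, so all Taylor coefficients of $\Psi$ are bounded by $2M$. Those of degree at most $d$ are determined by the discrete orthogonality of the sines, and we obtain

$$\tau^{-d}\Big(\frac2M\Psi(\tau y)-1\Big)=f(y)+O(\tau),$$

locally uniformly in $y$, together with derivatives. For small $\tau$, the function $\Psi$ thus has $\lfloor d/2\rfloor=\lfloor M/4\rfloor-1$ strict local minima, with values near $M/2$.

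Each of them gives a one-point trap in $\mathcal S_\lambda$. Lemma 2.3 applies, because $x_{2,0}x_{2,M/2}\ne0$ and $w(m)+w(m+M/2)=1$. The resulting local minimizers are spurious, since their values remain positive, and inequivalent, since $u$ is invariant under scaling.

## 5. Concluding remarks

We have shown that circulant structure, Kruskal's condition and the absence of noise together do not prevent the least-squares criterion from having exponentially many local minima. For fixed $P\ge3$, large $R$ and every $M\ge R$, the logarithm of their worst-case number lies between constant multiples of $R$ and of $R\log(2M/R)$. This supports the use of an algebraic initialization, as proposed in [6].

Several questions remain open. The two bounds do not match when $M/R$ is unbounded, although Example 4.2 shows that some dependence on $M$ is necessary for real nonsymmetric factors. The constants of Theorem 3.5 have not been optimized, and the threshold $R_0$ given by our proof is very large. It would also be useful to know the number of local minima, and the size of their regions of attraction, for well-conditioned or random factors.
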